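# The Trim Transform Is Exactly Minimax for Dense Perturbations of Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral deconfounding changes the singular values of the design before running the Lasso. Existing rates do not distinguish between the transformations in use. We show that the Trim transform, which caps the singular values, solves a minimax problem exactly. For uniformly distributed right singular vectors and a dense perturbation of bounded norm, Trim followed by the Lasso attains the minimax error over all estimators, including the constant. The optimal cap solves a water-filling equation, and the same error is attained with a data-driven cap. Under a regularity condition, no essentially different spectral transformation is minimax. Beyond the sparse regime, the perturbed problem is as hard as the unperturbed problem with the trimmed design, for every decision problem with known signal norm. If the perturbation may instead be aligned with the coordinates, Lava is exactly minimax.

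## 1. Introduction

Hidden variables that influence both the response and many predictors add a dense perturbation $b$ to a sparse coefficient vector $\beta$. Ćevid, Bühlmann and Meinshausen (2020), henceforth CBM, proposed to replace the singular values $d_i$ of the design by $\min(d_i,\tau)$ and then to run the Lasso. They proved that this *Trim transform* restores the usual Lasso rate. Their theory gives the same rate for Lava and for PCA adjustment. The shape $\min(d,\tau)$ is recommended for its simplicity, and $\tau$ is set to the median singular value.

Huber's clipped score is a similarly simple device, but it is also the exact solution of a minimax problem (Huber, 1964). We ask whether this is true of the Trim transform: is there a natural model in which capping the singular values is exactly the right thing to do?

There is. Suppose that $\|b\|_2\le\rho$ and that $b$ may be aligned with the singular vectors in any way, but has no preferred relation to the coordinate axes. Let $\sigma$ be the noise level and let $\tau$ solve

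$$\sum_i\Big(\frac1{\tau^2}-\frac1{d_i^2}\Big)_+=\frac{\rho^2}{\sigma^2}.\tag{1}$$

Then the minimax $\ell_1$-error for an $s$-sparse $\beta\in\mathbb R^p$ is asymptotically

$$\sigma s\,\sqrt{\frac{2\log(p/s)}{p^{-1}\sum_i\min(d_i,\tau)^2}},$$

and trimming at $\tau$ attains it. This is also the minimax error without any perturbation when the design is the trimmed matrix. Trimming therefore discards exactly the information that the perturbation can destroy.

### 1.1 Relation to other work and our contribution

Guo, Ćevid and Bühlmann (2022) use the Trim transform for inference on one coefficient, and Wang and Shah (2025) extend Lava to nonlinear models and weaker confounders. Their bounds for estimating $\beta$, like those of CBM, hold up to unspecified constants. Nava, Bühlmann and Sigrist (2026) interpret Lava (Chernozhukov, Hansen and Liao, 2017) as generalized least squares under an isotropic Gaussian perturbation. We know of no earlier optimality property that singles out Trim.

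Sharp constants for sparse regression without a perturbation, under isotropic Gaussian designs, are due to Su and Candès (2016), Bellec (2018) and Guo, Ghosh, Weng and Maleki (2024). Our Lemmas 10 and 11 adapt arguments from that literature.

Water-filling is classical as the worst allocation of noise power in communication and robust filtering (Hughes and Narayan, 1988; Diggavi and Cover, 2001; Kassam and Poor, 1985). Proposition 1 is a calculation of that kind. Our use of a Gaussian prior that nearly fills a ball follows Pinsker (1980). For a single coefficient with $\ell_2$-bounded nuisance coefficients, ridge regression is the optimal linear estimator (Li, 1982; Armstrong, Kolesár and Kwon, 2020). Theorem 7 is a counterpart for an unknown support and all estimators.

Our contribution has three parts.

1. We find the exact minimax error under dense perturbations and show that Trim attains it, adaptively and essentially uniquely (Theorems 2, 3 and 5). Corollary 4 gives the exact constant in the confounding model itself.
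2. We show that the equivalence between perturbing and trimming depends neither on sparsity nor on the loss (Theorem 6).
3. We identify a second model in which Lava is exactly minimax (Theorem 7).

## 2. The models

### 2.1 Confounding model

The model of CBM is

$$X=H\Gamma+E,\qquad Y=X\beta+H\delta+\nu,\tag{2}$$

with $X\in\mathbb R^{n\times p}$ and $q$ hidden confounders $H\in\mathbb R^{n\times q}$. We take $H$, $E$, $\nu$ independent, with i.i.d. $N(0,1)$ entries in $H$ and $E$ and i.i.d. $N(0,\sigma_\nu^2)$ entries in $\nu$. Gaussian conditioning gives

$$Y=X(\beta+b)+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n)\text{ independent of }(X,b),\tag{3}$$

where $b=(I+\Gamma^T\Gamma)^{-1}\Gamma^T\delta$ and $\sigma^2=\sigma_\nu^2+\delta^T(I+\Gamma\Gamma^T)^{-1}\delta$.

### 2.2 Perturbed linear model

We now regard (3) as a model in its own right. Write $X=UDV^T$, with $r=\min(n,p)$ singular values $d_1\ge\dots\ge d_r>0$. We treat $U$ and $D$ as fixed and assume that $V\in\mathbb R^{p\times r}$ is uniform on the Stiefel manifold, as in Appendix A.1 of CBM. The data reduce to $V$ and

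$$y=D^{-1}U^TY=V^T\beta+e,\qquad e=a+\sigma D^{-1}\xi,\tag{4}$$

where $a=V^Tb$ and $\xi\sim N(0,I_r)$. We distinguish two classes of perturbations of size $\rho$.

- A **dense** perturbation is a fixed vector $a$ with $\|a\|_2\le\rho$. It may be concentrated on any singular directions.
- An **arbitrary** perturbation is a measurable function $a(V)$ with $\|a(V)\|_2\le\rho$.

The first class expresses that the coordinate axes play no special role for $b$, in the spirit of Janzing and Schölkopf (2018). Indeed, suppose that $(XQ,Q^Tb)$ has the same law as $(X,b)$ for every orthogonal $Q$. The pair $(XX^T,Xb)$ does not change with $Q$, and it determines $U$, $D$ and $a$. Conditionally on this pair, $V$ is uniform and $b$ is a dense perturbation. This applies to (2) whenever $\Gamma=\Gamma_0Q$ with $Q$ a uniformly random orthogonal matrix. In particular it applies to the Gaussian loadings simulated by CBM.

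## 3. Methodology

### 3.1 Spectral transformations

A spectral transformation replaces $d_i$ by $\tilde d_i\ge0$. We describe it by the weights $w_i=p\,\tilde d_i^2/\sum_j\tilde d_j^2$, which sum to $p$, and put $W=\operatorname{diag}(w)$. After rescaling the penalty, the Lasso on the transformed data is

$$\hat\beta_{w,\lambda}\in\arg\min_{\beta'}\ \tfrac12\|W^{1/2}(y-V^T\beta')\|_2^2+\lambda\|\beta'\|_1 .$$

For $\rho>0$, equation (1) has a unique solution $\tau<d_1$. For $\rho=0$ we put $\tau=d_1$. Let $d_i^*=\min(d_i,\tau)$, let $w^*$ be the corresponding weights, and define

$$v^*=\frac{\sigma^2p}{\sum_i d_i^{*2}},\qquad N=\frac1{\tau^2}\sum_i d_i^{*2}.$$

### 3.2 Some intuition

The noise seen by the Lasso is the score $VWe$. For a dense perturbation it has a uniform direction, and its mean square per coordinate is $v(w,e)=\|We\|_2^2/p$. The worst expected value of this quantity is

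$$v(w)=\sup_{\|a\|_2\le\rho}\mathbb E\,v(w,e)=\frac1p\Big(\rho^2\max_iw_i^2+\sigma^2\sum_i\frac{w_i^2}{d_i^2}\Big).$$

The perturbation exploits only the largest weight, which is why a cap appears.

**Proposition 1.** *We have $v(w^*)=v^*$. For all weights $w$,*

$$v(w)\ge v^*\big(1+\chi^2(w)\big),\qquad \chi^2(w)=\frac1p\sum_i\frac{(w_i-w_i^*)^2}{w_i^*}.$$

*Proof.* Take $a_i^2=\sigma^2(\tau^{-2}-d_i^{-2})_+$, which is admissible by (1). Then $\mathbb Ee_i^2=\sigma^2/d_i^{*2}=v^*/w_i^*$, so $v(w)\ge v^*p^{-1}\sum_iw_i^2/w_i^*=v^*(1+\chi^2(w))$. This $a$ has norm $\rho$ and is supported where $w^*$ is maximal, so it attains the supremum for $w^*$. ∎

This least favourable perturbation raises the noise variances $\sigma^2/d_i^2$ of the best directions to a common level $\sigma^2/\tau^2$. The Trim transform is generalized least squares for the resulting noise.

### 3.3 Choosing $\tau$ and $\lambda$

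Put $t=\sqrt{2\log(p/s)}$ and fix $\eta\in(0,1)$. For a candidate cap $\tau'$, with Trim weights $w$, define

$$\hat\lambda(\tau')=\sup\Big\{\lambda>0:\ \lambda\le(1+2\eta)\,t\,\|W(y-V^T\hat\beta_{w,\lambda})\|_2/\sqrt p\Big\}.$$

This resembles the scaled Lasso (Sun and Zhang, 2012), but it measures the size of the score instead of the residual.

The function $N(\tau')=\sum_i\min(d_i^2/\tau'^2,1)$ decreases strictly from $r$ to $0$ on $[d_r,\infty)$. Given a number $N_0$, our candidates are the $\tau'\ge d_r$ with $N(\tau')=r(1+\eta)^{-j}\ge N_0$ for some integer $j\ge0$. The **adaptive Trim estimator** uses the candidate with the smallest $\hat\lambda(\tau')$, together with that penalty. It requires neither $\rho$ nor $\sigma$.

## 4. Theoretical Results

### 4.1 Notation

All quantities may depend on $n$, and limits are taken as $n\to\infty$. The vector $\beta$ has at most $s\ge1$ nonzero entries, except in Section 4.4. The index $\ell$ is $1$ or $2$. We write $N(w)=p/\max_iw_i$, so that $N(w^*)=N\le r$.

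We call a sequence $R$ the *minimax error* of a model in $\|\cdot\|_\ell$ if, for every $\eta\in(0,1)$,

$$\inf_{\hat\beta}\sup\mathbb P\big(\|\hat\beta-\beta\|_\ell\ge(1-\eta)R\big)\to1,\qquad \inf_{\hat\beta}\sup\mathbb P\big(\|\hat\beta-\beta\|_\ell>(1+\eta)R\big)\to0 .$$

The suprema run over $\beta$ and the perturbation. The infima run over all estimators, which may know every other parameter.

### 4.2 Main results

We assume

**(B1)** $\;s\log(ep/s)=o(N)$.

This is the usual sparsity condition with $N$ as the effective sample size. It implies $s/p\to0$.

**Theorem 2.** *Assume (B1) and consider dense perturbations of size $\rho$. The minimax error in $\|\cdot\|_\ell$ is*

$$R_\ell=s^{1/\ell}\sqrt{2v^*\log(p/s)} .$$

*For $\eta\in(0,1)$, the Trim transform at the level (1), followed by the Lasso with $\lambda=(1+\eta)t\sqrt{v^*}$, has error at most $(1+2\eta)R_\ell$ with probability tending to one, uniformly in $\beta$ and $a$.*

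**Theorem 3.** *Suppose that $s\log(ep/s)=o(N_0)$ and $N\ge2N_0$. The adaptive Trim estimator has error at most $(1+8\eta)R_\ell$ with probability tending to one, uniformly in $\beta$ and $a$.*

For example, let $p\ge n$, let all but $o(n)$ of the $d_i^2$ be of order $p$ with the others larger, and let $\tau^2=O(p)$. Then $N\asymp n$ and $v^*\asymp\sigma^2/n+\rho^2p/n^2$. The Lasso rate thus survives dense perturbations precisely up to $\rho^2\asymp\sigma^2n/p$. Condition (A1′) of CBM requires $\rho^2=O(\sigma^2s\log(p)/p)$.

Genuine confounders can realize the lower bound.

**Corollary 4.** *Consider (2) with $\Gamma=\Gamma_0Q$, where $Q$ is uniformly random orthogonal. Assume $p\ge n$, $1\le q\le n/2$, $\lambda_{\min}(\Gamma_0\Gamma_0^T)\,n/p\to\infty$ and $s\log(ep/s)=o(n)$. Let $(\delta,\sigma_\nu)$ range over all values for which the error in (3) has standard deviation $\sigma$ and $\|b\|_2^2\le q\sigma^2/\tau_0^2$. Here*

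$$(1+c)(\sqrt n+\sqrt p)\le\tau_0\le C\sqrt p$$

*for constants $c,C>0$. Then the minimax error in $\|\cdot\|_\ell$ is*

$$\sigma s^{1/\ell}\sqrt{2\log(p/s)/\mathcal I},\qquad \mathcal I=\frac{q\tau_0^2+(n-q)(p-q)}p .$$

*The adaptive Trim estimator with $s\log(ep/s)\ll N_0\ll n$ attains it up to a factor $1+O(\eta)$.*

For $q=o(n)$ we have $\mathcal I\sim n$, so confounding costs nothing even in the constant.

### 4.3 Performance of various spectral transformations

We call deterministic weights $w$ *regular* if

**(B2)** $\;s\log(ep/s)=o(N(w))$ and $\sigma^2\max_iw_i^2/d_i^2=o(p\,v(w))$.

The second condition says that no single noise variable dominates the score.

**Theorem 5.** *Let $w$ be regular and $\eta\in(0,1)$.*

*(i) With $\lambda=(1+\eta)t\sqrt{v(w)}$, we have $\|\hat\beta_{w,\lambda}-\beta\|_\ell\le(1+2\eta)s^{1/\ell}t\sqrt{v(w)}$ with probability tending to one, uniformly in $\beta$ and dense perturbations.*

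*(ii) There are an $s$-sparse $\beta$ and a dense perturbation such that, with probability tending to one, $\|\hat\beta_{w,\lambda}-\beta\|_1\ge(1-\eta)s\,t\sqrt{v(w)}$ for all $\lambda>0$ simultaneously.*

By Proposition 1, a regular transformation loses at least the factor $\sqrt{1+\chi^2(w)}$ in $\ell_1$-error, even with an oracle penalty. It can be minimax only if $\chi^2(w)\to0$, that is, only if it is asymptotically the Trim transform.

**Lasso and Puffer transform.** These are the two ends of the optimal family. The plain Lasso corresponds to $\rho=0$. The Puffer transform (Jia and Rohe, 2015) corresponds to $\tau\le d_r$, that is, to $\rho^2\ge\sigma^2\sum_i(d_r^{-2}-d_i^{-2})$.

**Median rule.** It is optimal for the radius $\rho$ obtained by inserting the median into (1). If $\tau$ lies above a Marchenko–Pastur bulk with $p\asymp n$ and $o(n)$ outliers, then $w^*$ is proportional to $d_i^2$ on the bulk. The median rule flattens half of these weights and loses a constant factor.

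**PCA adjustment.** If $q$ components are removed and $d_{q+1}\le\tau\le d_q$, then $\chi^2(w)=q\tau^2/\sum_{i>q}d_i^2$. In Corollary 4 with $q\asymp n$, this stays bounded away from zero although $q$ is specified correctly.

**Lava.** Here $w_i\propto d_i^2/(d_i^2+\kappa)$. The choice $\kappa=\tau^2$ gives $w\le2w^*$ and hence $v(w)\le4v^*$. In general no $\kappa$ is minimax. Suppose that $d_i^2/\tau^2$ takes the values $1/2$, $2$, $8$ equally often. Matching the equal weights of $w^*$ on the upper two levels forces $\kappa/\tau^2\to0$, and then the lowest level gets the wrong weight.

### 4.4 Beyond the sparse regime

Let $\beta$ now range over any set $\Theta$. A *decision problem* assigns to each $\beta\in\Theta$ a set of acceptable answers. It is *solvable* in a model if some randomized procedure gives an acceptable answer with probability tending to one, uniformly over the parameters. Examples are support recovery and estimation to a prescribed accuracy in any loss.

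Let $\mathcal U(\sigma')$ denote the unperturbed model with noise level $\sigma'$ and trimmed design $U\operatorname{diag}(d^*)V^T$. We assume:

**(B3)** $\tau^2\rho^2/\sigma^2\to\infty$, and $\max_i|d_i^*/\tau-\varphi(i/r)|\to0$ for a continuous positive function $\varphi$ on $[0,1]$.

**(B4)** All $\beta\in\Theta$ have the same norm, $\|\beta\|_2^2=p\omega$, where $\omega=O(\sigma^2/\tau^2)$.

**Theorem 6.** *Assume (B3) and (B4), and fix $\eta\in(0,1)$. Every decision problem that is solvable in $\mathcal U((1+\eta)\sigma)$ is solvable under dense perturbations of size $\rho$. Every decision problem that is solvable under dense perturbations of size $\rho$ is solvable in $\mathcal U((1-\eta)\sigma)$.*

Thus any sharp noise threshold for the trimmed, unperturbed model is also the threshold of the perturbed model. The level $\tau$ does not depend on the sparsity, which may be proportional to $p$.

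### 4.5 Arbitrary perturbations

If $a$ may depend on $V$, the perturbation can imitate a sparse vector, and the optimal transformation changes. For $\rho>0$, put $c_i=d_i^2/(d_i^2+\kappa)$ and let $\kappa>0$ solve

$$\rho^2\kappa\sum_ic_i(1-c_i)=\sigma^2st^2\sum_ic_i^2.\tag{5}$$

A solution exists because the ratio of the two sides runs from $0$ to $\infty$ with $\kappa$.

**Theorem 7.** *Assume that $s\log(ep/s)=o(\sum_ic_i^2/\max_ic_i^2)$ and that $\sum_ic_i(1-c_i)/\max_ic_i(1-c_i)\to\infty$. Under arbitrary perturbations of size $\rho$, the minimax error in $\|\cdot\|_2$ is*

$$\rho\,\Big(p\big/\textstyle\sum_ic_i^2\Big)^{1/2}.$$

*Lava with parameter $\kappa$ and a suitable penalty attains it.*

Both assumptions hold if a fixed fraction of the $d_i^2$ is of order $\kappa$ and $s\log(ep/s)=o(r)$.

## 5. Discussion

The choice between Trim and Lava is a choice between two models for the perturbation. Trim is exactly minimax when the perturbation can exploit the spectrum of the design but not its coordinates. Lava is exactly minimax, in $\ell_2$-error, when it can exploit both.

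Our errors are measured in probability, not in expectation, and the upper bounds rely on the uniformity of $V$. Corollary 4 realizes the lower bound within the confounding model only when $\tau$ lies above the bulk. Otherwise the lower bound concerns the full class of dense perturbations. The procedure behind Theorem 6 uses the known norm of $\beta$, and we do not claim that the Lasso is optimal in that regime.

## Appendix A. Proofs

We use the following standard facts (Vershynin, 2018), together with Bernstein's inequality. An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le L^2$ and $\mathbb P(f>\mathbb Ef+Lu)\le e^{-u^2/2}$. The singular values of an $m\times k$ standard Gaussian matrix with $m\ge k$ lie in $\sqrt m\pm(\sqrt k+u)$ with probability at least $1-2e^{-u^2/2}$.

### A.1 The Lasso with uniform singular vectors

Fix a set $S\supseteq\operatorname{supp}\beta$ of size $s$. Write

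$$A=VWV^T,\qquad [u]=\|u\|_2+\|u\|_1/\sqrt s .$$

Throughout, $\alpha\in(0,1)$ is a small constant and $Z\sim N(0,I_p)$.

**Lemma 8.** *For a fixed unit vector $u$, $\mathbb P(|u^TAu-1|>\alpha)\le4e^{-c\alpha^2N(w)}$, with an absolute constant $c>0$. If $s\log(ep/s)=o(N(w))$, then for large $n$, with probability at least $1-e^{-c_\alpha N(w)}$,*

$$|u^T(A-I)u'|\le\alpha[u][u']\quad\text{for all }u,u'\in\mathbb R^p.\tag{6}$$

*Proof.* The variable $u^TAu$ has the law of $\sum_{i\le r}w_iZ_i^2/\|Z\|_2^2$. We have $\sum_iw_i^2\le p^2/N(w)$ and $N(w)\le p$. Bernstein's inequality, applied to the numerator and the denominator, gives the first claim.

The $2s$-sparse unit spheres have $1/4$-nets with at most $\binom p{2s}9^{2s}=e^{o(N(w))}$ points in total. A union bound shows that all $2s\times2s$ principal submatrices of $A-I$ have norm at most $\alpha$. Sorting the entries of $u$ by modulus and cutting them into groups of $s$ writes $u$ as a sum of $s$-sparse vectors whose $\ell_2$-norms add up to at most $[u]$. Doing the same for $u'$ gives (6). ∎

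**Lemma 9.** *Let $e$ be independent of $V$, and put $g=VWe$ and $\lambda_0=t\sqrt{v(w,e)}$. If $s/p\to0$, then for large $n$, with probability at least $1-2e^{-c_\alpha st^2}$,*

$$\|g_S\|_2+\big\|(|g|-(1+\alpha)\lambda_0)_+\big\|_2\le\alpha\lambda_0\sqrt s.\tag{7}$$

*Proof.* Given $e$, the vector $g$ has the law of $\sqrt{p\,v(w,e)}\,Z/\|Z\|_2$. Outside an event of probability $e^{-c_\alpha p}$ we have $\|Z\|_2\ge\sqrt p/(1+\alpha)$. The left side of (7) is then at most $(1+\alpha)\sqrt{v(w,e)}\,f(Z)$, where $f(Z)=\|Z_S\|_2+\|(|Z|-t)_+\|_2$.

The function $f$ is $2$-Lipschitz. Since $\mathbb E(|Z_1|-t)_+^2\le e^{-t^2/2}=s/p$, its mean is at most $2\sqrt s$. As $t\to\infty$ and $st^2\le p$, Gaussian concentration finishes the proof. ∎

The next lemma is deterministic. The vector $z$ is needed only for Theorem 7.

**Lemma 10.** *Suppose that $VW(y-V^T\beta)=g+z$, that (6) and (7) hold, and that for some $B\ge0$*

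$$|z^Tu|\le B\sqrt s\,(\|u\|_2+\alpha[u])\quad\text{for all }u .$$

*Put $\mu=\lambda+B$ and assume $\lambda-\lambda_0\ge\eta\mu$. If $\alpha$ is small enough in terms of $\eta$, then $h=\hat\beta_{w,\lambda}-\beta$ satisfies*

$$\|h\|_2\le(1+O_\eta(\alpha))\sqrt s\,\mu,\qquad h^TAh\le2s\mu^2 .$$

*If $z=0$ and $B=0$, then also $\|h\|_1\le(1+O_\eta(\alpha))s\lambda$.*

*Proof.* The optimality condition is

$$g+z-Ah=\lambda\zeta,\qquad \zeta\in\partial\|\hat\beta_{w,\lambda}\|_1.\tag{8}$$

Put $x=\|h\|_2/(\sqrt s\mu)$ and $m=\|h_{S^c}\|_1/(s\mu)$, so that $[h]\le\sqrt s\mu(2x+m)$. We have $\zeta^Th\ge\|h_{S^c}\|_1-\sqrt s\|h\|_2$. By (7),

$$g^Th\le(1+\alpha)\lambda_0\|h_{S^c}\|_1+\alpha\lambda_0\sqrt s\|h\|_2 .$$

Multiplying (8) by $h$ therefore gives

$$h^TAh/(s\mu^2)+(\eta-2\alpha)m\le(1+3\alpha)x.$$

Since $h^TAh\ge0$, for $\alpha\le\eta/4$ we get $m\le4x/\eta$, and so $2x+m\le6x/\eta$. Now (6) yields $(1-36\alpha/\eta^2)x^2\le(1+3\alpha)x$. The first two claims follow.

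For the last claim, multiply (8) by $h_{S^c}$ and use $h_{S^c}^TAh\ge-\alpha[h]^2$. This gives $(\eta-\alpha)m\le\alpha x+36\alpha x^2/\eta^2$, so $m=O_\eta(\alpha)$. Finally, $\|h\|_1\le s\lambda(x+m)$. ∎

### A.2 Upper bounds and the error of other transformations

**Proof of Theorem 5.** The norm $\|We\|_2$ is a Lipschitz function of $\xi$ with constant $\sigma\max_iw_i/d_i$, and its second moment is at most $p\,v(w)$. By (B2),

$$v(w,e)\le(1+o_P(1))\,v(w)\tag{9}$$

uniformly in $a$. Equality holds if $a$ has norm $\rho$ and is supported on an index maximizing $w_i$. Part (i) follows from (9) and Lemmas 8–10, with $\eta/3$ in place of $\eta$ in Lemma 10.

For (ii), take such an $a$ and $\beta=2st\sqrt{v(w)}\,1_S$. Put $K=\lceil8/\eta\rceil$. We have $p\,\mathbb P(Z_1\ge(1-\eta/8)t)/s\to\infty$. Hence, with probability tending to one, there is a set $J$ of $Ks$ indices on which $g_j\ge(1-\eta/4)\lambda_0$. We work on this event, on (6) and (7), and on the event $|v(w,e)/v(w)-1|\le\alpha$.

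Fix any $\lambda>0$. We may assume $\|h\|_1\le s\lambda_0$, since otherwise there is nothing to prove. Then $\hat\beta_{w,\lambda}$ is positive on $S$. Put $x=\|h\|_2/(\sqrt s\lambda_0)$, so that $[h]\le\sqrt s\lambda_0(x+1)$. Summing (8) over $S$ gives

$$\lambda s\le\|h\|_1+\alpha s\lambda_0(2x+3).\tag{10}$$

Multiplying (8) by $h$ gives $x^2-\alpha(x+1)^2\le1+\alpha+\alpha x+\lambda/\lambda_0$. Together with (10), this implies $x\le2$ for small $\alpha$.

If $\lambda<(1-\eta/2)\lambda_0$, then summing (8) over $J$ gives $1_J^TAh\ge Ks\eta\lambda_0/4\ge2s\lambda_0$. But (6) gives $1_J^TAh\le(1+6K\alpha)s\lambda_0$, a contradiction for small $\alpha$. Hence $\lambda\ge(1-\eta/2)\lambda_0$, and (10) yields $\|h\|_1\ge(1-\eta/2-7\alpha)s\lambda_0$. Taking $\alpha$ small proves (ii). ∎

**Proof of the upper bound in Theorem 2.** We have $N(w^*)=N$ and $\sigma^2\max_iw_i^{*2}/d_i^2\le\sigma^2p^2/(N\tau)^2=pv^*/N$. So $w^*$ is regular by (B1), and Theorem 5(i) applies with $v(w^*)=v^*$. ∎

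**Proof of Theorem 3.** There are $O_\eta(\log p)$ candidates, each with $N(w)\ge N_0$, and $st^2\ge2\log p$ for large $n$. By a union bound, (6) and (7) hold for all candidates with probability tending to one.

Fix a candidate. For every $\lambda\ge(1+\eta)\lambda_0$, Lemma 10 gives

$$\Big|\frac{\|W(y-V^T\hat\beta_{w,\lambda})\|_2}{\sqrt p}-\sqrt{v(w,e)}\Big|\le\frac{\|WV^Th\|_2}{\sqrt p}\le\sqrt{\frac{h^TAh}{N_0}}\le\lambda\sqrt{\frac{2s}{N_0}}=o(\lambda/t).$$

The inequality defining $\hat\lambda$ therefore holds at $\lambda=(1+\eta)\lambda_0$ and fails for all $\lambda\ge(1+3\eta)\lambda_0$. So $\hat\lambda/\lambda_0\in[1+\eta,1+3\eta]$ for every candidate. By Lemma 10, the adaptive estimator has error at most $(1+O_\eta(\alpha))s^{1/\ell}\min_{\tau'}\hat\lambda(\tau')$.

Since $N\ge2N_0$, some candidate satisfies $\tau'\ge\tau$ and $N(\tau')\ge N/(1+\eta)$. Its weights obey

$$w_i=p\min(d_i^2/\tau'^2,1)/N(\tau')\le(1+\eta)w_i^* .$$

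By (9) for $w^*$, its penalty is at most $(1+3\eta)(1+\eta)(1+o_P(1))\,t\sqrt{v^*}$. Since $(1+3\eta)(1+\eta)\le1+7\eta$, the theorem follows. ∎

### A.3 Lower bounds

**Lemma 11.** *Let $Y'=X'\beta+\sigma\xi$, where $\xi$ is standard Gaussian and independent of $X'$. Fix $\eta\in(0,1)$. Suppose that $s/p\to0$ and that the columns of $X'$ satisfy $\max_j\mathbb P(\|X_j'\|_2^2>(1+\eta)\mathcal I)\to0$.*

*Take $s$ disjoint blocks of $M=\lfloor p/s\rfloor$ coordinates. Let $\beta$ equal $\mu=(1-\eta)\sigma t/\sqrt{\mathcal I}$ at one independent, uniformly chosen position in each block, and zero elsewhere. Then, uniformly over all estimators,*

$$\mathbb P\big(\|\hat\beta-\beta\|_\ell\ge(1-\eta)^2s^{1/\ell}\mu\big)\to1 .$$

*The estimator may also use any information that is independent of $(\beta,\xi)$ jointly with $X'$.*

*Proof.* Fix a block, with active position $J$. Condition on $X'$, on the additional information and on the other blocks. The data reduce to $\mu X'_J+\sigma\xi$.

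Let $T$ be the set of $j$ in the block with $|\hat\beta_j|\ge\eta\mu$, and put $K=\lceil\eta^{-2}\rceil+1$. If $J\notin T$ or $|T|>K$, the block contributes at least $((1-\eta)\mu)^\ell$ to $\|\hat\beta-\beta\|_\ell^\ell$.

Let $L_j$ be the likelihood ratio of $N(\mu X_j',\sigma^2I)$ to $N(0,\sigma^2I)$. A change of measure gives

$$\mathbb P(J\in T,\ |T|\le K)\le\mathbb P(L_J>M^{1-\eta/2})+KM^{-\eta/2}.$$

Given $J$ and $X'$, the variable $\log L_J$ is $N(k/2,k)$ with $k=\mu^2\|X_J'\|_2^2/\sigma^2$. With probability tending to one, $k\le(1-\eta)t^2$. Since $\log M\sim t^2/2\to\infty$, the right side tends to zero.

By Markov's inequality, with probability tending to one, at least $(1-\eta)s$ blocks make the stated contribution. ∎

**Lemma 12.** *Let $\rho,u>0$, $k_0=\tau^2\rho^2/\sigma^2$ and $\theta=k_0/(\sqrt{k_0}+u)^2$. There is a Gaussian prior on $a$ with $\mathbb P(\|a\|_2>\rho)\le e^{-u^2/2}$ under which the $e_i$ are independent $N(0,\sigma^2/d_i'^2)$, where*

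$$d_i^{*2}\le d_i'^2\le d_i^{*2}/\theta,\qquad \sum_i(d_i'^2-d_i^{*2})\le\tau^2(2u\sqrt N+u^2).$$

*Proof.* Put $x_i=(1-\tau^2/d_i^2)_+$. By (1), $\sum_ix_i=k_0$, and $k_0\le N$. Take independent $a_i\sim N(0,\theta\sigma^2x_i/\tau^2)$. By Gaussian concentration, $\|a\|_2\le\sqrt\theta(\sigma/\tau)(\sqrt{k_0}+u)=\rho$ with the stated probability.

If $x_i=0$, then $d_i'=d_i=d_i^*$. Otherwise

$$\tau^2\le d_i'^2=\frac{\tau^2}{1-(1-\theta)x_i}\le\tau^2\Big(1+\frac{1-\theta}\theta x_i\Big)\le\frac{\tau^2}\theta.$$

Summing, and using $k_0(1-\theta)/\theta=2u\sqrt{k_0}+u^2$, completes the proof. ∎

**Proof of the lower bound in Theorem 2.** Draw $a$ from Lemma 12 with $u=N^{1/4}$. If $\rho=0$, take $a=0$ and $d'=d$. Conditioning this prior on the ball changes all probabilities by $o(1)$.

Multiplying (4) by $\operatorname{diag}(d')$ gives the model of Lemma 11 with $X'=\operatorname{diag}(d')V^T$. By Lemma 12, $\sum_id_i'^2\sim\tau^2N$ and $\max_id_i'^2=o(\tau^2N)$. The first part of Lemma 8 then gives $\|X_j'\|_2^2=(1+o_P(1))\sigma^2/v^*$ for each $j$. Apply Lemma 11 with $\mathcal I=\sigma^2/v^*$. ∎

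**Proof of Corollary 4.** Let $\Pi$ be the projection onto the row space of $\Gamma$. Put $X_1=X\Pi$ and $X_0=X(I-\Pi)$, and let $P_1$ be the projection onto the column space of $X_1$. Given $Q$, the matrices $X_1$ and $X_0$ are independent, and $X_0$ is standard Gaussian on the complement of the row space.

Let $\varsigma$ be the $q$-th singular value of $X_1$. With probability tending to one,

$$d_q\ge\varsigma\gg\sqrt p,\qquad d_{q+1}\le\|X_0\|_{op}\le(1+o(1))(\sqrt n+\sqrt p),\qquad \|(I-P_1)X_0\|_F^2\sim(n-q)(p-q).$$

*Upper bound.* With $\rho^2=q\sigma^2/\tau_0^2$, equation (1) gives $\tau\sim\tau_0$ and $d_{q+1}<\tau<d_q$. Let $P$ project onto the top $q$ left singular vectors of $X$. Then $\|(I-P)P_1\|_{op}\le d_{q+1}/\varsigma=o(1)$. As the ranks agree, $\|P-P_1\|_{op}=o(1)$. Hence

$$\sum_{i>q}d_i^2\ge\|(I-P)X_0\|_F^2\ge(1-o(1))(n-q)(p-q).$$

Thus $\sum_id_i^{*2}\ge(1-o(1))p\mathcal I$ and $N\asymp n$. Apply Theorem 3 conditionally on $(XX^T,Xb)$.

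*Lower bound.* Put $u=n^{1/4}$ and $\theta=q/(\sqrt q+u)^2$. Choose a Gaussian prior on $\delta$ such that $b\sim N(0,\theta\sigma^2\Pi/\tau_0^2)$ given $Q$. Then $\|b\|_2\le\rho$ with probability tending to one. On this event,

$$\delta^T(I+\Gamma\Gamma^T)^{-1}\delta\le(1+o(1))\rho^2<\sigma^2 ,$$

so an admissible $\sigma_\nu$ exists.

Reveal $Q$. Up to $o(1)$ in total variation, $Y$ given $(X,Q,\beta)$ is $N(X\beta,\sigma^2\Omega)$ with $\Omega=I+\theta X_1X_1^T/\tau_0^2$. The whitened design $X'=\Omega^{-1/2}X$ satisfies

$$\|X'\|_F^2\le\frac{q\tau_0^2}\theta+\|(I-P_1)X_0\|_F^2+\frac{q\tau_0^2}{\theta\varsigma^2}\|X_0\|_{op}^2=p\mathcal I+o(np).$$

Moreover, $\|X'\|_{op}^2\le\tau_0^2/\theta+\|X_0\|_{op}^2=o(np)$. The law of $X'$ is invariant under right rotations, so Lemma 8 gives $\|X_j'\|_2^2\le(1+o_P(1))\mathcal I$. Apply Lemma 11. ∎

### A.4 Proof of Theorem 7

Put $\mu_0=\rho\,(p/(s\sum_ic_i^2))^{1/2}$, so that the claimed error is $\sqrt s\,\mu_0$. Since $d_i^2(1-c_i)^2=\kappa c_i(1-c_i)$, equation (5) reads

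$$\sigma^2t^2=\mu_0^2\,\mathcal I,\qquad \mathcal I=\frac1p\sum_id_i^2(1-c_i)^2=\frac\kappa p\sum_ic_i(1-c_i).$$

*Lower bound.* Draw $\beta$ as in Lemma 11, with entries $(1-\eta)\mu_0$, and let $a(V)=-\operatorname{diag}(c)V^T\beta$. By Lemma 8, $\|a\|_2^2=(1+o_P(1))(1-\eta)^2\rho^2$. Truncating $a$ to the ball therefore changes the law of the data by $o(1)$.

The data now follow the model of Lemma 11 with $X'=D\operatorname{diag}(1-c)V^T$. By Lemma 8 and the second assumption, its squared column norms are $(1+o_P(1))\mathcal I$. Lemma 11 gives the lower bound.

*Upper bound.* Take $w=pc/\sum_ic_i$, and note that $\sum_ic_i/\max_ic_i\ge\sum_ic_i^2/\max_ic_i^2$. Split the score into $g=\sigma VWD^{-1}\xi$ and $z=VWa$.

Apply Lemma 9 to the noise $\sigma D^{-1}\xi$. Since $c_i^2/d_i^2=c_i(1-c_i)/\kappa$, the second assumption gives

$$\lambda_0=(1+o_P(1))\bar\lambda,\qquad \bar\lambda=\mu_0\frac{\sum_ic_i(1-c_i)}{\sum_ic_i}.$$

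Next, $|z^Tu|\le\rho\|WV^Tu\|_2$ for every choice of $a(V)$. Lemma 8, applied to weights proportional to $c_i^2$ and with $\alpha^2$ in place of $\alpha$, verifies the condition on $z$ in Lemma 10 with

$$B=\rho\sqrt{\frac{\sum_iw_i^2}{ps}}=\mu_0\frac{\sum_ic_i^2}{\sum_ic_i}.$$

Thus $\bar\lambda+B=\mu_0$. For $\lambda=\bar\lambda+\eta\mu_0$, Lemma 10 with $\eta/4$ in place of $\eta$ gives $\|h\|_2\le(1+2\eta)\sqrt s\,\mu_0$ with probability tending to one. ∎

### A.5 Proof of Theorem 6

Rescale so that $\sigma/\tau=1$, and put $\gamma_i=\sigma^2/d_i^{*2}$. These numbers are nondecreasing and at least $1$, and they are bounded by (B3). Also $\rho^2=k_0\le r$, so $r\to\infty$. In the coordinates (4), the model $\mathcal U(\sigma')$ has independent noise with variances $(\sigma'/\sigma)^2\gamma_i$.

For the second assertion, use Lemma 12 with $u=k_0^{1/4}$. Then $\theta\to1$, and the noise variances under the prior are at least $\theta\gamma_i\ge(1-\eta)^2\gamma_i$ for large $n$. By adding independent noise, we can simulate this mixture from $\mathcal U((1-\eta)\sigma)$. The prior is supported on the ball up to probability $o(1)$, so the assertion follows.

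For the first assertion, we rotate the observations so as to spread the unknown perturbation, and then add noise. It suffices to argue along an arbitrary sequence $(\beta,a)$.

**Step 1: blocks.** Put $\alpha=\eta/6$. Divide $\{1,\dots,r\}$ into $M$ consecutive blocks $J_l$ of size $m=\lfloor r/M\rfloor$, the last one absorbing the remainder. By (B3), we can fix $M$ so that for large $n$ the $\gamma_i$ vary by at most $\alpha$ within each block. Let $\bar\gamma_l=\min_{i\in J_l}\gamma_i$ and

$$E_l=\frac1{|J_l|}\sum_{i\in J_l}\Big(a_i^2+\frac{\sigma^2}{d_i^2}\Big).$$

The $E_l$ are bounded, and $\|e_{J_l}\|_2^2/|J_l|=E_l+O_P(r^{-1/2})$.

The vector $V^T\beta$ is independent of $e$ and consists of $r$ coordinates of a uniform vector of length $\sqrt{p\omega}$. Hence the observable quantities $\hat E_l=\|y_{J_l}\|_2^2/|J_l|-\omega$ also equal $E_l+O_P(r^{-1/2})$.

**Step 2: majorization.** We claim that for large $n$ and every $j$, the $j$ smallest of the $E_l$ sum to at most $\sum_{l\le j}(\bar\gamma_l+2\alpha)$.

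Let $j_0$ be the last block containing an index with $d_i>\tau$. For $j\ge j_0$, equation (1) gives

$$\sum_{l\le j}|J_l|E_l\le\sum_{l\le j}\sum_{i\in J_l}\gamma_i ,$$

which implies the claim. For $j<j_0$, the mean of the $j$ smallest $E_l$ is at most the mean of $E_1,\dots,E_{j_0}$. This is at most $1+2\alpha$, because $\bar\gamma_l=1$ for $l\le j_0$.

Now cap the increasing vector $(\bar\gamma_l+2\alpha)_l$ at the height that makes its sum equal to $\sum_lE_l$. Its partial sums still dominate those of the increasingly ordered $E_l$. On the uncapped range this is the claim. On the capped range the former are linear, the latter are convex, and the inequality holds at both ends. So the capped vector is majorized by $E$.

Horn (1954) proved that every vector majorized by $E$ is the diagonal of $O\operatorname{diag}(E)O^T$ for some orthogonal $O$. Hence there is an $M\times M$ orthogonal matrix $O$ with

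$$F_l(O):=\sum_kO_{lk}^2E_k\le\bar\gamma_l+2\alpha\quad\text{for all }l.$$

Fix a finite net $\mathcal O$ of the orthogonal group, independent of $n$ and $a$, that is fine enough to achieve this with $3\alpha$. Let $\hat O$ be the first member of $\mathcal O$ with $\sum_k\hat O_{lk}^2\hat E_k\le\bar\gamma_l+4\alpha$ for all $l$. With probability tending to one, $\hat O$ exists and belongs to the deterministic set

$$\mathcal O_a=\{O\in\mathcal O:\ F_l(O)\le\bar\gamma_l+5\alpha\text{ for all }l\}.$$

**Step 3: randomization.** Fix $O\in\mathcal O_a$. Apply the following three maps to the rows of $(V^T,y)$:

1. independent uniform orthogonal maps within the blocks;
2. the map $O\otimes I_m$ on the first $m$ rows of all blocks;
3. fresh independent uniform orthogonal maps within the blocks.

The composition is orthogonal and independent of $(V,e)$. We therefore obtain $y'=V'^T\beta+e'$, where $V'$ is uniform and independent of $e'$.

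Given their norms, the blocks of $e'$ have independent uniform directions. After the first map, inner products between different blocks are $O_P(\sqrt r)$, and the fewer than $M$ leftover entries are $O_P(1)$. Hence

$$\|e'_{J_l}\|_2^2/|J_l|=F_l(O)+O_P(r^{-1/2}).$$

Put $G_l=\bar\gamma_l+6\alpha$. Let $\hat\pi_l$ be the positive part of $G_l+\omega-\|y'_{J_l}\|_2^2/|J_l|$, rounded to a multiple of $r^{-1/2}$. Then $\hat\pi_l=G_l-F_l(O)+O_P(r^{-1/2})$, and $G_l-F_l(O)\ge\alpha$.

Our procedure carries out these steps with $O=\hat O$ and adds independent $N(0,\hat\pi_l)$ noise to the entries of block $l$. It then adds further noise of variance $(1+\eta)^2\gamma_i-G_l\ge0$ to each entry $i\in J_l$. Finally, it applies the solution for $\mathcal U((1+\eta)\sigma)$.

**Step 4: contiguity.** First take a deterministic $O\in\mathcal O_a$ and deterministic $\pi_l$ with $|\pi_l-G_l+F_l(O)|\le Lr^{-1/2}$, for a constant $L$. Let $e''$ be $e'$ plus the $N(0,\pi_l)$ noise. We compare its law with $\bigotimes_lN(0,G_lI)$. Both laws have independent uniform directions within the blocks, so only the squared block norms matter.

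Given $e'$, these are independent, and $\|e''_{J_l}\|_2^2$ is $\pi_l\chi^2_{|J_l|-1}$ plus an independent variable. Their joint density is therefore $O(r^{-M/2})$. They also equal $|J_l|G_l+O_P(\sqrt r)$. On any window of width $O(\sqrt r)$ around these values, the corresponding density under the Gaussian law is at least a constant times $r^{-M/2}$.

Thus the law of $e''$ is contiguous to the Gaussian law. Under the Gaussian law, the final data follow exactly $\mathcal U((1+\eta)\sigma)$. So the procedure with fixed $(O,\pi)$ fails with probability $o(1)$.

To pass to $(\hat O,\hat\pi)$ we use Le Cam's discretization device. At most $|\mathcal O|(2L+1)^M$ pairs $(O,\pi)$ on the grid satisfy the above conditions. The actual failure probability is at most the sum of their failure probabilities, plus the probability that $(\hat O,\hat\pi)$ is not among them. The sum tends to zero for each $L$. The upper limit of the last probability tends to zero as $L\to\infty$. ∎

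## References

- Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.
- Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
- Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *J. Mach. Learn. Res.* 21. arXiv:1811.05352.
- Chernozhukov, V., Hansen, C. and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.* 45.
- Diggavi, S. N. and Cover, T. M. (2001). The worst additive noise under a covariance constraint. *IEEE Trans. Inform. Theory* 47.
- Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.
- Guo, Z., Ćevid, D. and Bühlmann, P. (2022). Doubly debiased lasso: high-dimensional inference under hidden confounding. *Ann. Statist.* 50.
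- Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.* 76.
- Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- Hughes, B. and Narayan, P. (1988). The capacity of a vector Gaussian arbitrarily varying channel. *IEEE Trans. Inform. Theory* 34.
- Janzing, D. and Schölkopf, B. (2018). Detecting non-causal artifacts in multivariate linear regression models. *Proc. ICML*.
- Jia, J. and Rohe, K. (2015). Preconditioning the Lasso for sign consistency. *Electron. J. Stat.* 9.
- Kassam, S. A. and Poor, H. V. (1985). Robust techniques for signal processing: a survey. *Proc. IEEE* 73.
- Li, K.-C. (1982). Minimaxity of the method of regularization on stochastic processes. *Ann. Statist.* 10.
- Nava, A., Bühlmann, P. and Sigrist, F. (2026). Spectrally deconfounded gradient boosting. arXiv:2607.09371.
- Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.
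- Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44.
- Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* 99.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, Y. and Shah, R. D. (2025). Latent confounding in high-dimensional nonlinear models. arXiv:2508.06274.
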